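# Bounded Recall and the Approachability of Moving Averages

Claude

*Autonomous unpublished manuscript*

A decision maker plays a finite repeated game with vector payoffs against Nature. He wants his average payoff over the last $m$ periods to lie in a compact set that depends continuously on Nature's empirical distribution over the same periods. For the no-regret objective, Zapechelnyuk showed that better-reply rules fail however large $m$ is, although other rules succeed. We give a lower bound on the error, for large $m$, that holds for every rule. It is positive for every single-valued target that is not affine. The bound is sharp: given enough control over his payoff, the decision maker comes within any prescribed margin of it, using only the last $m$ periods, the date and, if the target has nonconvex values, one initial lottery. For scalar payoffs we express the bound through approximation by additively separable functions. We also construct a set that moving averages can approach but that is not approachable in Blackwell's sense.

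*Key words:* bounded recall; approachability; moving average; regret; additive approximation

*MSC subject classification:* Primary: 91A20, 91A35; secondary: 41A30

**1. Introduction.** In each period a decision maker, called *Agent*, chooses an action, Nature chooses a state, and the pair determines a payoff. Agent is judged on the last $m$ periods: his average payoff there should be satisfactory given what Nature did there. When "satisfactory" means at least the best-reply payoff, this is the no-regret problem of Zapechelnyuk [10]. He proved that no family of better-reply rules solves it as $m\to\infty$, although such rules solve it when the average is taken over the whole past (Hart and Mas-Colell [5]).

His explanation is that each period removes an old observation from the average, and the removal may undo whatever Agent has just gained. This explanation does not mention better replies. We ask whether it can be turned into an impossibility result for *all* rules, and how large the unavoidable error is.

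For the no-regret objective it cannot, because that objective is convex. Agent can restart a perfect-recall rule in short blocks, as in Lehrer and Solan [6], and an average of satisfactory blocks is satisfactory. We therefore allow a general *target*, which assigns a set $C(q)$ of satisfactory payoffs to each empirical distribution $q$ of Nature.

Here is an example. Actions and states are $\pm1$, and Agent wants his average action to equal the absolute value of the average state. Over the whole past this is easy: if $W_t$ is the sum of the first $t$ states, he plays $|W_t|-|W_{t-1}|$ in period $t+1$. Now take an even $m$ and let Nature alternate runs of length $m$. A window that coincides with a run calls for the average action $1$. A window centered between two runs calls for $0$. Each of these two families of windows tiles the time axis, so Agent's long-run average is the same on both. He must therefore err by $1/2$ in the limit, which he could also achieve by ignoring Nature.

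This argument leads to a number $\delta(C)$, the *imbalance* of the target. For continuous compact-valued targets we prove the following statement (Theorems 4.1 and 5.1).

*As $m\to\infty$, no rule has error below $\delta(C)$. For every $\varepsilon>0$, if Agent can steer his expected payoff throughout a large enough ball, then recall $m$ suffices for error $\delta(C)+\varepsilon$.*

The lower bound uses a periodic sequence of states, and holds even if Agent remembers everything and knows the sequence in advance. The matching rule uses the date and, for targets with nonconvex values, one initial lottery. The size of the ball depends on $C$ and $\varepsilon$ but not on $m$.

For a real-valued target function $f$, the imbalance is
$$\delta(f)=\sup_{0<\theta<1}\ \inf_{g,h}\ \sup_{q,q'}\big|f(\theta q+(1-\theta)q')-g(q)-h(q')\big|.\tag{1}$$
Thus what matters is how nearly $f$ splits into a contribution of the old part of the window and a contribution of the new part (§6). Finally, §7 gives a set that moving averages can approach and averages over the whole past cannot. Neither notion of approachability therefore implies the other.

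Besides [10], the closest work is the following. Schneider and Vodrahalli [9], who measure regret over the whole horizon, prove failure for mean-based algorithms run on a window and for stationary symmetric functions of the recent reward vectors. They also construct a stationary rule that succeeds. Their impossibility results, like that of [10], concern restricted classes of rules. Lehrer and Solan [6] characterize what a rule of fixed recall can approach when the average is over the whole past. Their criterion forces an error of at least the distance from the target to the affine maps. We show that this distance can exceed $\delta$ by the factor $\log_2|\Omega|$, where $\Omega$ is the set of states. Targets that depend on Nature's empirical distribution are studied, for averages over the whole past, by Bernstein and Shimkin [1] and Mannor et al. [7].

**2. Preliminaries.** A *game* consists of finite sets $A$ of actions and $\Omega$ of states, and a payoff function $u\colon A\times\Omega\to\mathbb R^d$, extended bilinearly to mixed actions. In period $t$, Agent and Nature simultaneously choose $a_t$ and $\omega_t$, and both choices are then observed. Put $u_t=u(a_t,\omega_t)$ and $U=\max|u|$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\operatorname{co}$ for the convex hull. The simplex $\Delta=\Delta(\Omega)$ carries the total variation distance $\|q-q'\|$.

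For $m\in\mathbb N\cup\{\infty\}$, let $\bar u_t^m$ and $\bar q_t^m$ be the average payoff and the empirical distribution of states over the last $\min\{m,t\}$ periods up to $t$. A *rule* maps histories to mixed actions. It has *$m$-recall* if it depends only on the date and on the last $m$ periods. The restart rule described in [10, §6] uses the date in the same way. A *lottery* draws one rule at the outset and follows it forever.

**Definition 2.1.** A *target* is a map $C$ from $\Delta$ to the nonempty compact subsets of $\mathbb R^d$ that is continuous in the Hausdorff distance. The *error* of a rule or lottery $p$ is
$$\operatorname{err}_m(p)=\sup\ \limsup_{t\to\infty}\ \mathbb E\,\operatorname{dist}\big(\bar u_t^m,C(\bar q_t^m)\big),$$
where the supremum is over all rules of Nature and all initial histories.

Let $B$ be the largest norm of a point in $\bigcup_q C(q)$. We identify a single-valued target with a function $f$. If $d=1$ and $C(q)=[\max_a u(a,q),U]$, the distance in Definition 2.1 is the maximal regret of [10].

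**Definition 2.2.** A game has *reach* $K$ if $K\mathbb B\subset\{u(\pi,q):\pi\in\Delta(A)\}$ for every $q\in\Delta$.

For example, $A=\{-K,K\}^d$ and $u(a,\omega)=a$ give reach $K$. We use reach only through the following form of Blackwell's [2] argument.

**Lemma 2.1.** *Suppose that the game has reach $K$, and that a point $w_s\in K\mathbb B$ is known before each period $s$. Put $S_s=\sum_{i\le s}(u_i-w_i)$. Agent can choose his mixed action in period $s$ as a function of $S_{s-1}$ and $w_s$ so that, against every rule of Nature and for every $\ell\ge1$,*
$$\mathbb E|S_\ell|^2\le4U^2\ell,\qquad \Pr\Big[\max_{s\le\ell}|S_s|>\ell\Big]\le4U^2/\ell .$$

*Proof.* For each $q$, some $\pi$ gives $u(\pi,q)=w_s$. By the minimax theorem, a single $\pi$ satisfies $\langle S_{s-1},u(\pi,\omega)-w_s\rangle\le0$ for all $\omega$. Since $K\le U$, this choice makes $|S_s|^2+4U^2(\ell-s)$, $0\le s\le \ell$, a nonnegative supermartingale. Take expectations for the first bound, and apply the maximal inequality for the second. □

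**3. Perfect recall and prior results.** With perfect recall and enough reach, the shape of a target function hardly matters.

**Proposition 3.1.** *Let $f\colon\Delta\to\mathbb R^d$ be $L$-Lipschitz. In every game with reach $B+L$, some rule has $\operatorname{err}_\infty=0$.*

*Proof.* Put $w_{t+1}=tf(\bar q_t^\infty)-(t-1)f(\bar q_{t-1}^\infty)$. Since $\|\bar q_t^\infty-\bar q_{t-1}^\infty\|\le1/t$, we have $|w_{t+1}|\le B+L$. Apply Lemma 2.1. The sum of the $w_s$ telescopes, and a fixed initial history does not affect the limit. □

Lehrer and Solan keep the average over the whole past but bound the recall. They call a set *approachable with bounded recall* if it can be approached to within every positive margin by a rule of finite recall.

**Theorem 3.1** (Lehrer and Solan [6]). *In a finite game with vector payoffs, a closed set is approachable with bounded recall if and only if it contains a convex approachable set.*

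To see what this means for targets, define
$$\alpha(C)=\inf_{\varphi\ \text{affine}}\ \max_{q\in\Delta}\ \operatorname{dist}\big(\varphi(q),\operatorname{co}C(q)\big).$$
Append the indicator of the state to the payoff, and consider the graph of the enlarged target $C+\rho\mathbb B$. Nature may repeat one state forever, so a closed approachable subset of this graph has a point over each vertex of $\Delta$. If the subset is convex, it contains the graph of an affine map. Hence approachability with bounded recall requires $\rho\ge\alpha(C)$.

**4. A negative result.** A *cycle* consists of positive integers $n,N$ and a sequence $(y_j)_{j\in\mathbb Z}$ in $\Delta$ with period $nN$. Put
$$Q_j=\frac1n\sum_{i=j-n+1}^{j}y_i,\qquad C_r=\frac1N\sum_{k=0}^{N-1}\operatorname{co}C(Q_{kn+r}),\quad r=1,\dots,n.$$
The windows of length $n$ ending at the indices congruent to $r$ modulo $n$ tile $\mathbb Z$. The set $C_r$ consists of the long-run average payoffs compatible with meeting the target on that tiling.

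**Definition 4.1.** The *imbalance* of a target is
$$\delta(C)=\sup_{\text{cycles}}\ \min_{z\in\mathbb R^d}\ \max_{1\le r\le n}\operatorname{dist}(z,C_r).$$

For every $r$, the mean of $Q_{kn+r}$ over $k$ equals the mean $\bar y$ of the cycle. Taking $z=\varphi(\bar y)$ for affine $\varphi$ shows that $\delta(C)\le\alpha(C)\le B$.

**Theorem 4.1.** *For every target $C$ and every $\varepsilon>0$ there is $m_0$ with the following property. For each $m\ge m_0$ there is a periodic sequence of states such that the moving averages $\bar v_t^m$ of every bounded sequence $(v_t)$ in $\mathbb R^d$ satisfy*
$$\limsup_{t\to\infty}\operatorname{dist}\big(\bar v_t^m,\operatorname{co}C(\bar q_t^m)\big)\ge\delta(C)-\varepsilon.\tag{2}$$
*In particular, in every game, every rule and every lottery has $\operatorname{err}_m\ge\delta(C)-\varepsilon$.*

*Proof.* Choose a cycle whose value in Definition 4.1 exceeds $\delta(C)-\varepsilon/2$. For $m\ge n$ put $t_j=\lfloor jm/n\rfloor$, so that $t_{j+n}=t_j+m$. Fill the periods $t_{j-1}+1,\dots,t_j$ with states so that the count of each $\omega$ is within $1$ of $(t_j-t_{j-1})y_j(\omega)$. This can be done with period $Nm$.

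Each count is within $2$ of $(m/n)y_j(\omega)$, so $\|\bar q^m_{t_j}-Q_j\|\le n|\Omega|/m$ for $j\ge n$. For large $m$, the sets $\operatorname{co}C(\bar q^m_{t_j})$ and $\operatorname{co}C(Q_j)$ are therefore within Hausdorff distance $\varepsilon/2$.

Let $\rho$ be the left side of (2). For $T$ a multiple of $N$, put
$$z_r^T=\frac1T\sum_{k=1}^T\bar v^m_{t_{kn+r}}=\frac1{Tm}\sum_{t=t_r+1}^{t_r+Tm}v_t .$$
The first expression, together with periodicity and convexity, gives
$$\limsup_T\operatorname{dist}(z_r^T,C_r)\le\rho+\varepsilon/2.$$
The second gives $|z_r^T-z_n^T|\le2\sup_t|v_t|/T$. So a limit point of $(z_n^T)$ is within $\rho+\varepsilon/2$ of every $C_r$. By the choice of the cycle, (2) follows.

For the last assertion take $v_t=\mathbb Eu_t$. The states are deterministic, so Jensen's inequality gives $\operatorname{dist}(\bar v_t^m,\operatorname{co}C(\bar q_t^m))\le\mathbb E\operatorname{dist}(\bar u_t^m,C(\bar q_t^m))$. □

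The cycle $(q,q,q',q')$ with $n=N=2$ shows that a single-valued target satisfies
$$\delta(f)\ge\tfrac14\max_{q,q'}\Big|f(q)+f(q')-2f\Big(\frac{q+q'}2\Big)\Big|.\tag{3}$$
For continuous $f$, the right side vanishes only if $f$ is affine. Combining this with Proposition 3.1 gives the contrast found in [10], now with no restriction on the rules.

**Corollary 4.1.** *Let $f$ be $L$-Lipschitz and not affine, and let the game have reach $B+L$. Then some rule has $\operatorname{err}_\infty=0$, but every family of rules $(p^m)$ has $\liminf_m\operatorname{err}_m(p^m)\ge\delta(f)>0$.*

**5. Bounded recall and a matching rule.** Theorem 4.1 makes no use of Nature's ability to react, or of Agent's limited recall. We now show that, given enough reach, neither adds to the error.

**Theorem 5.1.** *For every target $C$ and every $\varepsilon>0$ there is $K$ such that the following holds in every game with reach $K$, for all sufficiently large $m$.*

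(i) *Some lottery over $m$-recall rules has $\operatorname{err}_m\le\delta(C)+\varepsilon$.*

(ii) *If $C$ has convex values, a single $m$-recall rule has this property. Under that rule, at each sufficiently late date, the distance to the target exceeds $\delta(C)+\varepsilon$ with probability $O(1/m)$.*

Agent divides the window into $n$ blocks. By choosing a suitable payoff for the next block, he can put the next window average wherever he likes. The difficulty is that the required block payoffs may grow without bound. This happens when the cumulative payoffs along the $n$ tilings drift apart. He therefore uses his permitted error to pull them together.

*Constants.* Write $\delta=\delta(C)$ and fix $\eta\in(0,1)$ with $(10+2B)\eta<\varepsilon$. Choose an integer $n\ge\max\{2,1/\eta\}$ such that $C(q)$ and $C(q')$ are within Hausdorff distance $\eta$ whenever $\|q-q'\|\le4/n$. Choose an integer $N\ge(B+1)/\eta$, and put
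$$M=2B+5\eta,\qquad D=5nN^2M^2,\qquad V^*=(D+1)^2+D+n,$$
$$K_0=n\big(M+2\sqrt{V^*}+2nNM\big)+3,\qquad K=K_0/\eta .$$

*Blocks.* Let $m\ge n^2$, $\ell=\lfloor m/n\rfloor$ and $b=\lceil\eta\ell\rceil$. Given an offset $\tau\in\{0,\dots,\ell-1\}$, block $j$ consists of the periods $\tau+(j-1)\ell+1,\dots,\tau+j\ell$. For (i) the offset is drawn uniformly. For (ii) it is $0$.

Let $x_j$ be the average payoff and $y_j$ the empirical distribution of states in block $j$. Put $G_j=(x_1+\dots+x_j)/n$, and for $j>n$ define
$$X_j=G_j-G_{j-n},\qquad \hat Q_j=\frac1{n-1}\sum_{i=j-n+1}^{j-1}y_i,$$
$$\mu_j=\frac1n\sum_{i=j-n}^{j-1}G_i,\qquad \lambda_j=G_{j-n}-\mu_j,\qquad V_j=\sum_{i=j-n}^{j-1}|G_i-\mu_j|^2 .$$
Thus $X_j$ is the average payoff over the $n$ blocks ending with $j$. The quantities $\lambda_j$ and $V_j$ involve only differences of the $G_i$, so they are determined by the $n-1$ blocks preceding $j$.

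*The rule.* Until the end of block $n$, Agent plays a fixed action. For $j>n$, let $e_j$ minimize $\langle\lambda_j,\cdot\rangle$ over $C(\hat Q_j)+(\delta+4\eta)\mathbb B$, with ties broken in a fixed way. The block payoff that would give $X_j=e_j$ is
$$x_j^*=n\,(e_j+G_{j-n}-G_{j-1}).$$

Call block $i$ *large* if $|x_i|>K_0-2$. Agent's *aim* $\hat x_j$ is $0$ if one of the preceding $n-1$ blocks is large. Otherwise it is the point of $K_0\mathbb B$ nearest to $x_j^*$.

Within block $j$ he starts the rule of Lemma 2.1 afresh, with $w_s=\ell\hat x_j/b$ in the first $b$ periods and $w_s=0$ afterwards. These points lie in $K\mathbb B$. He consults only the current block and the preceding $n-1$ blocks, so the rule has $m$-recall.

A block played in this way is *accurate* if $|S_s|\le\ell$ throughout it. In that case $|x_j-\hat x_j|\le1$. It is *regular* if it is accurate and $\hat x_j=x_j^*$. A regular block satisfies
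$$|X_j-e_j|\le1/n\le\eta,\qquad |X_j|\le M.\tag{4}$$

The first lemma shows that the tilings cannot drift far apart. It is the step where the definition of $\delta$ is needed.

**Lemma 5.1.** *If blocks $j,\dots,j+nN-1$ are regular, then $V_{j+nN}\le V_j-\sqrt{V_j}+D$.*

The second shows that the rule recovers from any history.

**Lemma 5.2.** *There is $J\ge n$, independent of $m$ and of the game, such that whenever blocks $j-J,\dots,j$ are accurate, blocks $j-1$ and $j$ are regular.*

Both lemmas are proved in the appendix.

*Proof of Theorem 5.1.* Let $t$ be the $s$th period of block $j$. Take $t$ late enough that blocks $j-J,\dots,j$ follow both block $n$ and the initial history. By Lemma 2.1, given the offset, these blocks are all accurate except with probability at most $4U^2(J+1)/\ell$. Assume that they are.

Put $\gamma=\min\{1,s/b\}$, and let $P_i$ be the sum of the first $s$ payoffs of block $i$. Accuracy gives $|P_i-\gamma\ell x_i|\le2\ell$ for $i=j-n$ and $i=j$. The last $n\ell$ payoffs sum to $n\ell X_{j-1}+P_j-P_{j-n}$. Also, $X_j-X_{j-1}=(x_j-x_{j-n})/n$ and $0\le m-n\ell<n$. Hence
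$$\big|\bar u_t^m-(1-\gamma)X_{j-1}-\gamma X_j\big|\le4\eta+2Un/m.\tag{5}$$

The blocks defining $\hat Q_j$ lie in the current window, so
$$\|\hat Q_j-\bar q_t^m\|\le1-(n-1)\ell/m\le2/n.$$
Moreover, $\|\hat Q_{j-1}-\hat Q_j\|\le1/(n-1)\le2/n$. By Lemma 5.2, inequality (4) and the choice of $n$, both $X_{j-1}$ and $X_j$ are within $\delta+6\eta$ of $C(\bar q_t^m)$. If this set is convex, or if $\gamma=1$, then (5) gives
$$\operatorname{dist}\big(\bar u_t^m,C(\bar q_t^m)\big)\le\delta+10\eta+2Un/m .$$

In the remaining case the same bound holds for the distance to the convex hull, and the distance to the set itself is at most $2B$ larger. That case requires $s<b$, which has probability less than $\eta$ under a uniform offset.

Finally, the distance never exceeds $U+B$. In both (i) and (ii), therefore,
$$\operatorname{err}_m\le\delta+(10+2B)\eta+\frac{2Un}m+\frac{4U^2(J+1)(U+B)}{\ell}.$$
All assertions follow for large $m$. □

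**6. Scalar payoffs.** When $d=1$, it is enough to compare two tilings at a time. Write $\operatorname{co}C(q)=[f_-(q),f_+(q)]$, and put
$$F^\theta_\pm(q,q')=f_\pm(\theta q+(1-\theta)q').$$

**Theorem 6.1.** *Let $d=1$ and $\rho\ge0$. Then $\delta(C)\le\rho$ if and only if for every $\theta\in(0,1)$ there are functions $g,h\colon\Delta\to\mathbb R$ such that*
$$F_-^\theta(q,q')-\rho\ \le\ g(q)+h(q')\ \le\ F_+^\theta(q,q')+\rho\qquad\text{for all }q,q'.\tag{6}$$
*In particular,* (1) *holds for every continuous $f\colon\Delta\to\mathbb R$.*

The proof reduces cycles to the closed paths familiar from approximation by sums of functions of one variable (Diliberto and Straus [4]). The construction of $g$ is the standard one used for cyclical monotonicity (Rockafellar [8]).

*Proof.* Finitely many intervals have a common point if they meet pairwise. So $\delta(C)\le\rho$ means that $\min C_r-\max C_{r'}\le2\rho$ for every cycle and all $r\ne r'$.

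Write $r'\equiv r+i\pmod n$ with $0<i<n$, and put $\theta=i/n$. In the window ending at $kn+r$, let $q_k$ be the mean of the first $i$ terms and $q'_k$ the mean of the others. Then
$$Q_{kn+r}=\theta q_k+(1-\theta)q_k',\qquad Q_{kn+r+i}=\theta q_{k+1}+(1-\theta)q_k'.$$
The condition becomes
$$\sum_{k=0}^{N-1}\big[F_-^\theta(q_k,q_k')-F_+^\theta(q_{k+1},q_k')\big]\le2N\rho,\qquad q_N=q_0.\tag{7}$$
Every rational $\theta\in(0,1)$ and every choice of the $q_k,q_k'$ arise from some cycle. By continuity, $\delta(C)\le\rho$ is equivalent to (7) for all $\theta$ and all such choices.

If (6) holds, the $k$th term of (7) is at most $g(q_k)-g(q_{k+1})+2\rho$, and (7) follows by summation.

Conversely, assume (7) and fix $\theta$. Give a step from $q$ to $\tilde q$ the cost
$$c(q,\tilde q)=2\rho+\min_{q'}\big[F_+^\theta(\tilde q,q')-F_-^\theta(q,q')\big].$$
By (7), every closed path has nonnegative cost. Fix $q^\circ\in\Delta$, and let $g(q)$ be the infimum of the costs of finite paths from $q^\circ$ to $q$. It is finite, because $g(q)\ge-c(q,q^\circ)$. The inequality $g(\tilde q)\le g(q)+c(q,\tilde q)$ gives
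$$F_-^\theta(q,q')-\rho-g(q)\ \le\ F_+^\theta(\tilde q,q')+\rho-g(\tilde q)\qquad\text{for all }q,\tilde q,q'.$$
Let $h(q')$ be the supremum of the left side over $q$. Then (6) holds. □

We can now compare $\delta$ with the quantity $\alpha$ of §3. Let $\kappa_{|\Omega|}$ be the least constant such that every continuous $f\colon\Delta\to\mathbb R$ satisfies
$$\alpha(f)\le\kappa_{|\Omega|}\max_{q,q'}\Big|f(q)+f(q')-2f\Big(\frac{q+q'}2\Big)\Big|.$$
Brudnyi and Kalton [3, Theorem 3.6] proved that $\kappa_{|\Omega|}/\log_2|\Omega|\to1/4$. Entropy is the classical example in that theory.

**Corollary 6.1.** *Let $|\Omega|\ge2$. The entropy $H(q)=-\sum_\omega q(\omega)\log_2q(\omega)$ satisfies*
$$\delta(H)=\tfrac12,\qquad\alpha(H)=\tfrac12\log_2|\Omega|.$$
*The supremum of $\alpha(f)/\delta(f)$ over continuous nonaffine $f\colon\Delta\to\mathbb R$ is $(1+o(1))\log_2|\Omega|$ as $|\Omega|\to\infty$.*

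*Proof.* The difference $H(\theta q+(1-\theta)q')-\theta H(q)-(1-\theta)H(q')$ is a mutual information with a binary variable, so it lies in $[0,1]$. Thus (1) gives $\delta(H)\le1/2$. Inequality (3) at two vertices gives equality.

The constant $\frac12\log_2|\Omega|$ approximates $H$ within $\frac12\log_2|\Omega|$. No affine function does better, since its value at the uniform distribution is the mean of its values at the vertices.

Finally, (3) gives $\alpha(f)\le4\kappa_{|\Omega|}\delta(f)$ for every continuous $f$. □

For example, take five states and enough reach. By Theorem 5.1(ii), an $m$-recall rule keeps $|\bar u_t^m-H(\bar q_t^m)|\le1$ with probability $1-O(1/m)$ at every late date. Yet this band contains no convex approachable set, because $\alpha(H)>1$.

**7. A set that only moving averages approach.** Corollary 4.1 gives targets that can be met over the whole past but not over a window. The reverse also occurs, even for a target that does not depend on $q$.

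**Theorem 7.1.** *There are a game and a constant target $C(q)=\Sigma$ such that some family of deterministic $m$-recall rules has $\operatorname{err}_m=O(1/m)$, while every rule has $\operatorname{err}_\infty\ge1/800$.*

As in Blackwell's [2] example of a set that is only weakly approachable, Agent must respond in one stretch of time to what Nature did in the previous stretch. Here he must do so at all dates.

*Proof.* Let $\Omega=\{0,1\}$. An action is a pair $(i,\beta)$ of a *label* $i\in\mathbb Z_3$ and a bit $\beta$. The payoff has nine coordinates, a triple $(R_i,Y_i,Z_i)$ for each label. The triple of the chosen label is $(3,3\omega,3\beta)$, and the other two triples are zero. Let
$$\Sigma=\big\{(R,Y,Z)\in[0,3]^9:\ R_0=R_1=R_2=1,\ \ Z_{i+1}=\min\{1,2Y_i\}\text{ for some }i\big\}.$$

*Moving averages.* Use blocks of length $\ell=\lfloor m/3\rfloor$, and play the label $j\bmod3$ throughout block $j$. If state $1$ occurred $k$ times in block $j$, play $\beta=1$ in exactly the first $\min\{\ell,2k\}$ periods of block $j+1$. This rule has $m$-recall.

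Any $3\ell$ consecutive periods of this play contain each label exactly $\ell$ times. They also contain two consecutive complete blocks. Their average payoff therefore lies in $\Sigma$. The average over $m$ periods differs from it by $O(1/m)$.

*Averages over the whole past.* Let Nature play $1$ in the intervals $(T,2T]$ for $T=10^{k^2}$, $k\ge1$, and $0$ elsewhere. Write $R_i(t),Y_i(t),Z_i(t)$ for the coordinates of $\bar u_t^\infty$. Suppose that on some play $\bar u_t^\infty$ is within $c=1/200$ of $\Sigma$ at all four dates $t=T,\,1.2T,\,1.4T,\,1.6T$.

At these dates $|R_i(t)-1|\le c$ for all $i$. Since the state is $1$ throughout $(T,t]$,
$$tY_i(t)=TY_i(T)+tR_i(t)-TR_i(T).$$
Here $Y_i(T)=o(1)$ as $T\to\infty$, uniformly over plays. Hence $|Y_i(t)-(1-T/t)|\le2c+o(1)$.

At each of the four dates, some $i$ satisfies $|Z_{i+1}(t)-\min\{1,2Y_i(t)\}|\le3c$. As $2(1-T/t)<1$, this gives
$$|tZ_{i+1}(t)-2(t-T)|\le(14c+o(1))T.$$
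There are only three labels, so two of the dates, $t<t'$, share the same $i$. Therefore
$$2(t'-t)-(28c+o(1))T\le t'Z_{i+1}(t')-tZ_{i+1}(t).$$
On the other hand, $\beta\le1$ gives
$$t'Z_{i+1}(t')-tZ_{i+1}(t)\le t'R_{i+1}(t')-tR_{i+1}(t)\le t'-t+4cT.$$
Together these imply $1/5\le32c+o(1)$, which is false for large $T$.

Thus, for large $T$, every play is farther than $c$ from $\Sigma$ at one of the four dates. At one of them the expected distance is at least $c/4=1/800$. □

**8. Concluding remarks.**

1. The no-regret target has imbalance $0$, since $U$ belongs to all its values. The failure in [10] is due to the class of rules, whereas ours is due to the target. The two phenomena occur in the same game. In the counterexample of [10], the best-reply payoff is $1$ against each of two states and $1/2$ against their even mixture. If Agent wants to *equal* the best-reply payoff there, then (3) and Theorem 4.1 force a limiting error of at least $1/4$ on every family of rules.

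2. It is observed in [10] that wiping out memory can help Agent. For general targets, wiping it out too often is costly. Fix a game, and suppose that Agent restarts the same rule every $\ell$ periods. Let $\varphi(\omega)$ be his expected average payoff in a block in which only $\omega$ occurs, and extend $\varphi$ affinely. Nature can hold the state fixed within blocks, and repeat a pattern of about $\sqrt{m/\ell}$ blocks whose frequencies approximate any given $q$. As $\ell/m\to0$, at all late dates $\bar q_t^m$ is close to $q$ and $\mathbb E\bar u_t^m$ is close to $\varphi(q)$. The error is then at least $\alpha(C)-o(1)$. For entropy, $\alpha$ is $\log_2|\Omega|$ times the imbalance.

3. Theorem 5.1 needs some assumption on reach, since otherwise Agent may have no influence on his payoff. By rescaling, it also applies to small targets in a fixed game with any positive reach. Letting $m\to\infty$ first, the least error for the target $sC$ is $s(\delta(C)+o(1))$ as $s\downarrow0$. We have not determined the least error for an arbitrary target in an arbitrary fixed game. There, Theorem 4.1 gives only a lower bound.

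**Appendix A.**

**A.1. Proof of Lemma 5.1.** Renumber the blocks so that the given regular ones are $1,\dots,nN$. Passing from $V_i$ to $V_{i+1}$ replaces the point $G_{i-n}$ by $G_{i-n}+X_i$. Hence
$$\mu_{i+1}=\mu_i+X_i/n,\qquad V_{i+1}-V_i=2\langle\lambda_i,X_i\rangle+(1-1/n)|X_i|^2.\tag{A.1}$$

Let $Q_i$ be the mean of $y_{i-n+1},\dots,y_i$, and define
$$\psi_i(\lambda)=\min_{c\in C(Q_i)}\langle\lambda,c\rangle-(\delta+2\eta)|\lambda|.$$
This function is $M$-Lipschitz. The choice of $e_i$ gives
$$\langle\lambda_i,e_i\rangle=\min_{c\in C(\hat Q_i)}\langle\lambda_i,c\rangle-(\delta+4\eta)|\lambda_i|.$$
By (4) and $\|Q_i-\hat Q_i\|\le1/n$, it follows that $\langle\lambda_i,X_i\rangle\le\psi_i(\lambda_i)$.

We next freeze the directions $\lambda_i$. Put $\xi_r=G_{r-n}-\mu_1$ for $r=1,\dots,n$. Then $\sum_r\xi_r=0$ and $\sum_r|\xi_r|^2=V_1$. For $0\le k<N$,
$$\lambda_{kn+r}-\xi_r=\sum_{k'=0}^{k-1}X_{k'n+r}-\frac1n\sum_{i=1}^{kn+r-1}X_i,$$
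which has norm at most $2NM$. Summing (A.1) therefore gives
$$V_{nN+1}-V_1\le2\sum_{r=1}^n\sum_{k=0}^{N-1}\psi_{kn+r}(\xi_r)+nN(4NM^2+M^2).\tag{A.2}$$
The last term is at most $D$.

Extend $y_1,\dots,y_{nN}$ periodically to a cycle, with window means $Q_i'$ and sets $C_r$. By Definition 4.1, some $z$ is within $\delta$ of every $C_r$. Thus
$$\sum_{k=0}^{N-1}\ \min_{c\in C(Q'_{kn+r})}\langle\xi_r,c\rangle=N\min_{c\in C_r}\langle\xi_r,c\rangle\le N\langle\xi_r,z\rangle+N\delta|\xi_r|.$$
We have $Q_i'=Q_i$ for $n\le i\le nN$. Replacing $Q'$ by $Q$ on the left therefore changes at most the term $k=0$, and by at most $2B|\xi_r|$.

Now sum over $r$. The terms containing $z$ cancel, and we obtain
$$\sum_{r,k}\psi_{kn+r}(\xi_r)\le(2B-2N\eta)\sum_r|\xi_r|\le-2\sqrt{V_1}.$$
Substituting in (A.2) proves the lemma. □

**A.2. Proof of Lemma 5.2.** Call an index $i$ *calm* if $V_i\le V^*$ and none of the $n-1$ blocks preceding $i$ is large.

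**Fact 1.** If $i$ is calm and blocks $i,\dots,j$ are accurate, then all these blocks are regular.

*Proof.* Let $i\le k<i+nN$ with $k\le j$, and suppose inductively that blocks $i,\dots,k-1$ are regular and not large. Moving one of the $n$ points by a vector $X$ changes $\sqrt V$ by at most $|X|$. Hence $\sqrt{V_k}\le\sqrt{V^*}+nNM$, and
$$|x_k^*|\le n\big(|e_k|+2\sqrt{V_k}\big)\le K_0-3.$$
None of the preceding $n-1$ blocks is large, so $\hat x_k=x_k^*$. By accuracy, block $k$ is regular and $|x_k|\le K_0-2$. This completes the induction.

If $j\ge i+nN$, apply Lemma 5.1. When $\sqrt{V_i}\ge D+1$, it gives $V_{i+nN}\le V_i-1$. Otherwise it gives $V_{i+nN}\le(D+1)^2+D$. In both cases $i+nN$ is calm, and the argument repeats. □

**Fact 2.** Let $J_1=n+nN\lceil nK_0^2\rceil$. If blocks $i_0,\dots,i_0+J_1+n$ are accurate, then one of these indices is calm.

*Proof.* *Case 1: some block $i$ with $i_0\le i<i_0+J_1$ is large.* The next $n-1$ blocks have aim $0$, so their average payoffs have norm at most $1$. They are not large, and $G_i,\dots,G_{i+n-1}$ are within distance $1$ of each other. Thus $V_{i+n}\le n\le V^*$, and $i+n$ is calm.

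*Case 2: none of these blocks is large.* Let $i_0+n\le i<i_0+J_1$. Then $\hat x_i$ is the point of $K_0\mathbb B$ nearest to $x_i^*$. If $|x_i^*|>K_0$, accuracy would give $|x_i|\ge K_0-1$, and block $i$ would be large. Hence every such block is regular.

The points $G_{i_0},\dots,G_{i_0+n-1}$ are within $K_0$ of each other, so $V_{i_0+n}\le nK_0^2$. By Lemma 5.1, $V$ falls by at least $1$ over each group of $nN$ regular blocks that starts with $V>V^*$. Since $V\ge0$, some index between $i_0+n$ and $i_0+J_1$ has $V\le V^*$. That index is calm. □

Facts 1 and 2 prove Lemma 5.2 with $J=J_1+n+1$. □
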